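# The Optimal Global Robustness Margin of Variational Autoencoders

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how large a global robustness margin a variational autoencoder (VAE) can have while still reconstructing its data. Suppose the data fill a $d$-dimensional ball of radius at least $12D$ and must be reconstructed to within $D\ge r$. We show that the best $(r,\epsilon)$-robustness margin is of order
$$r\,(D/r)^{m/d},\qquad m=\min\{\lceil 1/\epsilon\rceil-2,\ d\},$$
with constants that depend only on $\epsilon$. The upper bound holds for every randomized reconstruction map, and an explicit VAE with a Gaussian encoder attains it. The Lipschitz certificate of Barrett et al. (2022) gives order $r$, so it can be beaten by an unbounded factor in every dimension when $\epsilon<1/2$. We then identify the leading constant in high dimension. For every fixed $\epsilon>0$, and for $r$ small compared with the data radius, no model beats the best Lipschitz certificate by more than a factor $1+o(1)$ unless $D/r$ is exponential in $d$.

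## 1 INTRODUCTION

Variational autoencoders (Kingma and Welling, 2013; Rezende et al., 2014) reconstruct an input by passing it through a random latent code. Their robustness to attack is therefore a probabilistic matter. Under the criterion of Camuto et al. (2021), a VAE has margin $R$ if inputs less than $R$ apart have reconstructions within $r$ of each other with probability greater than $\epsilon$.

Barrett et al. (2022) showed how to guarantee such a margin at all inputs before training. With an $a$-Lipschitz decoder and a $b$-Lipschitz encoder mean, their certificate approaches $r/(ab)$. They observed that smaller Lipschitz constants harm reconstruction, and suggested that some looseness may be inherent in a priori guarantees.

This leaves open how much a different design could gain. A constant model has infinite margin, so the comparison must be made at equal reconstruction error. Accuracy forces $ab$ to be about one or more, which caps the certificate near $r$. The criterion itself, however, does not mention Lipschitz constants. It allows a model to choose at random among very different reconstructions, provided two runs agree often enough.

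We find what this freedom is worth. Our contributions are a) an upper bound on the margin of every accurate model; b) a VAE that matches this bound for all $d$, $\epsilon$ and $D/r$, up to factors depending only on $\epsilon$; and c) a proof that the Lipschitz certificate has the optimal leading constant in high dimension whenever $D/r$ is subexponential.

## 2 BACKGROUND

Throughout, $\|\cdot\|$ is the Euclidean norm, $B(x,t)$ is a closed ball, and $B_t=B(0,t)$. We assume $0<\epsilon<1$ and $0<r\le D<S$.

### 2.1 VAEs

A *model* $f$ is any Markov kernel from $\mathbb R^d$ to $\mathbb R^d$. We write $f(x)$ for its random output, and separate calls are independent.

A *Lipschitz-VAE* is a model of the form
$$f(x)=g(z),\qquad z\sim\mathcal N\big(\mu(x),\operatorname{diag}(\boldsymbol\sigma^2)\big),\quad z\in\mathbb R^{d_z}.$$
Here $\boldsymbol\sigma$ is fixed, the decoder $g$ is $a$-Lipschitz, and the encoder mean $\mu$ is $b$-Lipschitz, for some finite $a$ and $b$.

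### 2.2 Defining Robustness And Accuracy

**Definition 2.1** (Global margin). A model has global $(r,\epsilon)$-margin $R>0$ if, for all $x,x'\in\mathbb R^d$,
$$\|x-x'\|<R\ \Longrightarrow\ \mathbb P\big[\|f(x)-f(x')\|\le r\big]>\epsilon .$$

**Definition 2.2** (Accuracy). A model is $D$-accurate on a set if $\mathbb P[\|f(x)-x\|>D]\le\epsilon/8$ for every $x$ in that set.

Our results also hold with any smaller positive failure probability. Let $R^*$ be the supremum of the global margins of models that are $D$-accurate on $B_S$. We write
$$k=\lceil1/\epsilon\rceil-1,\qquad m=\min\{k-1,d\},\qquad \gamma=1/k-\epsilon>0 .$$
Thus $k$ is the largest integer with $k\epsilon<1$.

### 2.3 The Lipschitz Certificate

Theorem 3 of Barrett et al. (2022) certifies the global margin
$$\max\Big\{\tfrac1b\sqrt{(1-\epsilon)(r/a)^2-4\|\boldsymbol\sigma\|^2},\ \ \sup\{t:p_2(t)\le1-\epsilon\}\Big\},$$
where $p_2$ is an explicit $\chi^2$ tail bound. It equals $1$ for $t>r/(ab)$. For $t<r/(ab)$ and $d_z\ge2$, it tends to $0$ as $\boldsymbol\sigma\to0$. The certificate is therefore at most $r/(ab)$, and it approaches this value as the noise vanishes.

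**Proposition 1** (Best Certificate). *Among Lipschitz-VAEs that are $D$-accurate on $B_S$, the supremum of this certificate is*
$$R_{\rm Lip}=\frac{r}{1-D/S}.$$
*Moreover, $R^*\ge R_{\rm Lip}$.*

*Proof.* See Appendix A.1.

## 3 OPTIMALLY ROBUST VAES

### 3.1 Bounding The Margin Of Every Model

We begin with a limit that does not depend on the architecture, the latent dimension or the training method.

**Theorem 2** (Margin Ceiling). *If $S\ge12D$, then*
$$R^*\le 3000\,\epsilon^{-2}\;r\,(D/r)^{m/d}.$$

*Proof.* See Appendix A.2.

The output distribution at any input has at most $k$ separated clusters of mass greater than $\epsilon$. After smoothing, averaging these clusters gives a continuous map close to the identity, whose image must contain a ball. This map sends each input ball of radius about $R$ into a controlled number of slabs. Each slab has $m$ sides of length $O(D)$ and $d-m$ sides of length $O(r)$. Comparing volumes gives $R^d\le C_\epsilon^d D^m r^{d-m}$.

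### 3.2 Attaining The Bound

**Theorem 3** (Matching VAE). *For every $d$, $\epsilon$ and $r\le D$, there is a Lipschitz-VAE with $d_z=d+1$ that is $D$-accurate on all of $\mathbb R^d$ and has global margin at least*
$$\gamma\,10^{-6k}\;r\,(D/r)^{m/d}.$$

*Proof.* See Appendix A.4. Section 4 describes the construction.

For $S\ge12D$, Theorems 2 and 3 determine $R^*$ up to factors depending only on $\epsilon$:

| Confidence | Order of $R^*$ |
|---|---|
| $1/2\le\epsilon<1$ | $r$ |
| $1/3\le\epsilon<1/2$ | $r^{1-1/d}D^{1/d}$ |
| $1/(m+2)\le\epsilon<1/(m+1)$, with $m<d$ | $r^{1-m/d}D^{m/d}$ |
| $\epsilon<1/(d+1)$ | $D$ |

The Lipschitz certificate has order $r$ in every row. The value $\epsilon=1/2$ used in the experiments of Barrett et al. is exactly the smallest confidence at which this order is optimal.

### 3.3 The Leading Constant In High Dimension

Theorem 2 leaves room for a large constant-factor improvement on $R_{\rm Lip}$. The next result removes it in high dimension. Put $m'=\lfloor1/\epsilon\rfloor-1$, which equals $k-1$ unless $1/\epsilon$ is an integer.

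**Theorem 4** (Sharp Ceiling). *There is a constant $C_\epsilon$ such that, for $d\ge C_\epsilon$, every model that is $D$-accurate on $B_S$ and has global margin $R$ satisfies*
$$R\Big(1-\frac{D+4R+2r}{S}\Big)\le\big(1+C_\epsilon d^{-1/3}\big)\;r\,(D/r)^{m'/d}.$$

*Proof.* See Appendix A.5.

The proof again extracts a deterministic map from the model, but now bounds its Jacobian. Once $m'$ exceptional directions are rescaled, the singular values of the Jacobian average at most $(1+o(1))\,r/R$.

**Corollary 5** (Optimality Of The Certificate). *Fix $\epsilon$. Suppose $d\to\infty$, $r/S\to0$, $\limsup D/S<1$ and $\log(D/r)=o(d)$. Then*
$$R^*/R_{\rm Lip}\to1 .$$
*Conversely, for each $\epsilon<1/2$ there is a constant $C'_\epsilon$ such that $R^*\ge2R_{\rm Lip}$ whenever $S\ge2D$ and $\log(D/r)\ge C'_\epsilon d$.*

*Proof.* See Appendix A.6.

In the first regime, requiring two runs to agree 1% of the time permits asymptotically the same margin as requiring agreement 99% of the time.

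## 4 IMPLEMENTATION

A map on all of $\mathbb R^d$ cannot shrink short distances by a factor $G>1$ and stay near the identity. On a thin, winding region it can, because paths inside the region are long.

For example, cut the plane into zigzag strips along which a path must travel about $G$ units to advance by one. On each strip, some map close to the identity shrinks short distances by about $G$. A model that chooses between two overlapping strips makes the same choice on nearby inputs with probability at least about $1/2$. Zigzags of amplitude $D$ leave strips of thickness about $D/G$. Setting $R\approx D/G$ and $r\approx R/G$ gives $R\approx\sqrt{rD}$.

In general we use $m$ families of strips, which must slow down the remaining $d-m$ directions simultaneously.

**Lemma 6** (Corrugation). *Let $1\le m\le d$ and $G\ge2$. Put $L=G^{(d-m)/m}$ and $K=30\cdot4^d$. There is a map $\pi:\mathbb R^d\to\mathbb R^m$ and, for each $j\in\mathbb Z^m$, a map $h^j$ from $U_j=\{x:\|\pi(x)-j\|_\infty\le2\}$ to $\mathbb R^d$, such that:*

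1. *$\|\pi(x)-\pi(x')\|_1\le9KL\sqrt d\,\|x-x'\|$ for all $x,x'$;*
2. *$\|h^j(x)-x\|\le K\sqrt d$ on $U_j$;*
3. *$\|h^j(x)-h^j(x')\|\le8\sqrt{m+1}\,\|x-x'\|/G$ whenever the segment $[x,x']$ lies in $U_j$.*

*Proof.* See Appendix A.3.

The Lipschitz constant in part 3 does not depend on $d$. The factors that are exponential in $d$ are later raised to the power $m/d$. This is why Theorem 3 is uniform in the dimension.

Algorithm 1 turns these maps into a VAE. One extra latent coordinate selects a region, and a cutoff makes the decoder Lipschitz. We write $\Phi$ for the standard normal distribution function.

> **Algorithm 1:** Forward pass of the corrugated VAE on input $x$.
>
> 1. Sample $(v,z_0)\sim\mathcal N((x,0),\sigma^2I_{d+1})$, with $v\in\mathbb R^d$.
> 2. Set $t=\Phi(z_0/\sigma)$ and $J=\lfloor\pi(v)+t\mathbf 1\rfloor$, rounding each coordinate down.
> 3. Set $\chi=\min\{1,\ (32m/\gamma)\min_n\operatorname{dist}(\pi_n(v)+t,\mathbb Z)\}$.
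> 4. Return $v+\chi\cdot(h^J(v)-v)$.

## 5 RELATED WORK

**Robustness In VAEs.** Camuto et al. (2021) introduced the criterion and gave a first-order, per-input lower bound on the margin. Barrett et al. (2022), the closest work to ours, obtained global margins from Lipschitz constraints. Condessa and Kolter (2020) certify the evidence lower bound instead. These works give sufficient conditions for robustness. We are not aware of an earlier matching trade-off between the global margin and reconstruction error.

**Stability And Rounding.** Exact agreement of independent runs is known in learning theory as global stability. Chase et al. (2023) proved that its optimal parameter is zero or the reciprocal of an integer, gave topological obstructions, and proposed studying a metric relaxation. Vander Woude et al. (2022) showed that bounded-error rounding in $\mathbb R^d$ needs $d+1$ local outcomes, and that $d+1$ suffice. The threshold $1/(d+1)$ in the last row of our table is thus essentially known. Our results describe what happens above it, where exact agreement is impossible. Step 2 of Algorithm 1 is shifted rounding in the style of Saks and Zhou (1999) and Goldreich (2019).

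**Geometry And Smoothing.** Combining surjectivity with a volume count is the method behind Derrick's inequality and its versions for covers (Kinneberg, 2014). Corrugation at successively finer scales goes back to Nash (1954) and Kuiper (1955), and Guth's (2007) snake maps use folding to outperform linear maps. We define $h^j$ by the extension formula of McShane (1934). Extracting a deterministic output from a heavy ball is the idea of center smoothing (Kumar and Goldstein, 2021), which uses a ball containing half of the mass. Our bounds must handle several heavy balls at once.

## 6 DISCUSSION

**Intrinsic Dimension.** The results hold unchanged when $B_S$ lies in a $d$-dimensional subspace of a larger input space. For the upper bounds, restrict the inputs to the subspace and project the outputs onto it. For the constructions, project the input first.

**What Is Compared.** We compare the best certificate with the best margin at equal accuracy. The certificate can still be loose for a particular trained network. We also require accuracy at every point of the ball, and our upper bounds do not cover models that are accurate only on average.

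**Limitations.** The VAE of Theorem 3 has a very large decoder Lipschitz constant. We make no claim about its likelihood or about whether training would find it. The dependence of the constants on $\epsilon$ is not optimized, and we do not determine the leading constant when $D/r$ is exponential in $d$.

## 7 CONCLUSION

The optimal global margin of an accurate VAE is, up to constants, a weighted geometric mean of the output tolerance and the reconstruction error. The weight on the error rises by $1/d$ each time the confidence falls below one of $1/2,1/3,\dots,1/(d+1)$. Randomized designs can therefore outperform Lipschitz certification without limit. In high dimension and at fixed confidence, however, any constant-factor gain requires an exponentially large error.

## A PROOFS

We use three elementary facts.

**(F1)** *If $S>D+r/2$, a model that is $D$-accurate on $B_S$ has margin $R\le2D+r\le3D$.* Otherwise choose $x,x'\in B_S$ with $2D+r<\|x-x'\|<R$. Their outputs are within $r$ only if one of them is inaccurate, which has probability at most $\epsilon/4$.

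**(F2)** *If $F$ is continuous on $B_t$ and $\|F(x)-x\|\le s\le t$ there, then $F(B_t)\supseteq B_{t-s}$.* For $y\in B_{t-s}$, apply Brouwer's fixed point theorem to $x\mapsto y+x-F(x)$.

**(F3)** *A ball of radius $t$ in $\mathbb R^n$ is covered by at most $(1+2t/s)^n$ balls of radius $s$.* This is the standard volume bound for a maximal separated set.

We call a set *$s$-separated* if its pairwise distances exceed $s$.

### A.1 Proposition 1 (Best Certificate)

Take $\|x\|=S$ and run the VAE on $x$ and $-x$ with the same latent noise. The outputs are at most $2abS$ apart. With positive probability both are accurate, and hence at least $2S-2D$ apart. So $ab\ge1-D/S$, and the certificate is at most $R_{\rm Lip}$.

Conversely, let $\mu(x)=(x,0)\in\mathbb R^{d+1}$ and $g(v,z_0)=av$, with $1-D/S<a\le1$. For small $\boldsymbol\sigma$ this VAE is $D$-accurate on $B_S$. As $\boldsymbol\sigma\to0$, its certificate tends to $r/a$, and every number below $r/a$ eventually becomes a margin. Let $a\downarrow1-D/S$. ∎

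### A.2 Theorem 2 (Margin Ceiling)

Let $f$ be $D$-accurate on $B_S$ with margin $R$. By (F1), $R\le3D$, which settles the case $m=d$. Assume now that $m=k-1<d$.

**Obtaining a continuous map.** Let $\nu_x$ be the law of $f(x+U)$, where $U$ is uniform on the open ball of radius $R/2$. The map $x\mapsto\nu_x$ is continuous in total variation.

Two independent samples from $\nu_x$ come from inputs less than $R$ apart. Therefore $\int\nu_x(B(y,r))\,\nu_x(dy)>\epsilon$, and the set
$$H(x)=\{q\in\mathbb Q^d:\nu_x(B(q,2r))>\epsilon\}$$
is nonempty.

For $x\in B_{10D}$, accuracy gives $\nu_x(B(x,D+R/2))\ge1-\epsilon/8$. Every ball of mass greater than $\epsilon$ meets this ball, so $H(x)\subseteq B(x,4.5D)$.

Enumerate $\mathbb Q^d$ as $q_1,q_2,\dots$ and define
$$F(x)=\frac{\sum_i w_i(x)\,q_i}{\sum_i w_i(x)},\qquad w_i(x)=2^{-i}\big(\nu_x(B(q_i,2r))-\epsilon\big)_+ .$$
On $B_{10D}$ only points $q_i\in B_{15D}$ contribute, so both series converge uniformly. The denominator is positive. Thus $F$ is continuous, and $F(x)$ lies in the closed convex hull of $H(x)$. By (F2),
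$$F(B_{10D})\supseteq B_{5D}.\tag{1}$$

**Covering its image.** By (F3) and $R\le3D$, we can cover $B_{10D}$ by at most $(43kD/R)^d$ cells of the form $C=B(x_0,R/(2k))\cap B_{10D}$.

Fix a cell. Let $\bar\nu$ be the law of $f(x_0+U')$, with $U'$ uniform on the ball of radius $(1+1/k)R/2$. Comparing the input densities gives $\nu_x\le(1+1/k)^d\,\bar\nu$ for all $x\in C$.

Let $\mathcal Q$ be a maximal $4r$-separated subset of $\bigcup_{x\in C}H(x)$. The balls $B(q,2r)$ with $q\in\mathcal Q$ are disjoint, and each has $\bar\nu$-mass greater than $\epsilon(1+1/k)^{-d}$. Hence
$$|\mathcal Q|\le(1+1/k)^d/\epsilon,\qquad \mathcal Q\subseteq B(x_0,6D).$$

For a single $x\in C$, a maximal $4r$-separated subset of $H(x)$ has at most $k$ points, since the corresponding disjoint balls each have $\nu_x$-mass greater than $\epsilon$. Each of these points is within $4r$ of $\mathcal Q$. So all of $H(x)$, and therefore also $F(x)$, lies within $8r$ of the convex hull of some $k$-tuple from $\mathcal Q$.

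There are at most $|\mathcal Q|^k\le\mathrm e^d\epsilon^{-k}$ such tuples. Each hull lies in a ball of radius $6D$ inside an affine subspace of dimension at most $m$. By (F3), its $8r$-neighborhood is covered by at most $(13D/r)^m$ balls of radius $9r$.

**Comparing volumes.** Combining this cover with (1) gives
$$(5D)^d\le\Big(\frac{43kD}{R}\Big)^d\,\mathrm e^d\epsilon^{-k}\Big(\frac{13D}{r}\Big)^m(9r)^d .$$
Take $d$th roots and use $m<k\le d$ and $k<1/\epsilon$. Since $43\cdot9\cdot13\,\mathrm e/5<3000$, the theorem follows. ∎

### A.3 Lemma 6 (Corrugation)

**Scheduling the coordinates.** We label each index $1,\dots,d$ as an *anchor* or as *free*. Index $1$ is an anchor, and $e_1=0$. For $i\ge2$:

- if $e_{i-1}+m\le d-m$, then $i$ is free and $e_i=e_{i-1}+m$;
- otherwise $i$ is an anchor and $e_i=e_{i-1}+m-d$.

By induction, $-m<e_i\le d-m$. If there are $q$ anchors besides index $1$, then $e_d=(d-1)m-qd\equiv-m\pmod d$. This forces $e_d=d-m$ and $q=m-1$. So there are exactly $m$ anchors, and we use them to index the coordinates of $\mathbb R^m$.

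Put $s_i=G^{e_i/m}$. For $i\ge2$ we have $s_i=Gs_{i-1}$ if $i$ is free, and $s_i=s_{i-1}/L$ if $i$ is an anchor. Let $n(i)$ be the largest anchor smaller than $i$. Set $\omega_i=s_i$ for free $i$, and $\omega_i=8L$ for anchors $i\ge2$. In both cases $1\le\omega_i\le8L$.

Let $\operatorname{saw}(t)=\operatorname{dist}(t,2\mathbb Z)$. This function is $1$-Lipschitz, has period $2$, and has range $[0,1]$. For each anchor $n$, define
$$\pi_n(x)=x_n+K\sum_{i:\,n(i)=n}4^{-i}\operatorname{saw}(4^i\omega_ix_i).\tag{2}$$
Each coordinate appears in at most one linear term and one sawtooth term. So $\|\pi(x+\delta)-\pi(x)\|_1\le(1+8KL)\|\delta\|_1$, which gives part 1.

**Bounding progress along paths.** Define seminorms $u_i(\delta)=\|\delta\|$ for anchors and $u_i(\delta)=|\delta_i|$ for free indices. Put
$$\Lambda_i=\begin{cases}s_iu_i&\text{if $i$ is an anchor},\\[2pt] 4\sum_{l=n(i)}^{i-1}G^{\,l-i}u_l&\text{if $i$ is free}.\end{cases}$$
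We evaluate a seminorm on a polygonal path by summing over its segments. We write $\operatorname{osc}_\Gamma$ for maximum minus minimum along $\Gamma$. We claim that every polygonal path $\Gamma$ in $U_j$ satisfies
$$\operatorname{osc}_\Gamma x_i\le1+\Lambda_i(\Gamma)\qquad(1\le i\le d).\tag{3}$$

We use induction on $i$. The case $i=1$ holds because $\Lambda_1(\Gamma)$ is the length of $\Gamma$. For $i\ge2$, let $n=n(i)$ and $W=\sum_{l=n}^{i-1}s_lu_l$. All indices strictly between $n$ and $i$ are free.

Consider a subpath $\Gamma'$ along which $x_i$ changes by one period, $2\cdot4^{-i}/\omega_i$. The $i$th sawtooth term of (2) oscillates by $K4^{-i}$ on $\Gamma'$. The other quantities in (2) oscillate as follows:

- $\pi_n$ by at most $4$, since $\Gamma'\subseteq U_j$;
- $x_n$ by at most $1+s_nu_n(\Gamma')$, by induction;
- each term with $n<l<i$ by at most $Ks_lu_l(\Gamma')$;
- all terms with $l>i$ together by at most $K4^{-i}/3$.

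Consequently
$$K4^{-i}\le5+K\,W(\Gamma')+K4^{-i}/3 .$$
Since $5\le K4^{-i}/6$, we obtain $W(\Gamma')\ge4^{-i}/2$.

Let $\Delta=\operatorname{osc}_\Gamma x_i$. Taking successive hitting times between the two extremes of $x_i$ gives $\lfloor\Delta4^i\omega_i/2\rfloor$ such subpaths with no overlap. This number is therefore at most $2\cdot4^iW(\Gamma)$, and so
$$\Delta\le\frac{2\cdot4^{-i}}{\omega_i}+\frac{4W(\Gamma)}{\omega_i}\le1+\frac{4W(\Gamma)}{\omega_i}.$$

If $i$ is free, then $s_l/\omega_i=G^{l-i}$ for $n\le l<i$, so $4W/\omega_i=\Lambda_i$. If $i$ is an anchor, then $\sum_{l=n}^{i-1}s_l\le2s_{i-1}$ because $G\ge2$. In that case $4W(\delta)/\omega_i\le s_{i-1}\|\delta\|/L=\Lambda_i(\delta)$. This proves (3).

**Defining the local maps.** Let $x\in U_j$. For an anchor $n$, set $h^j_n(x)=j_n$. By (2), $|x_n-j_n|\le2+K/12\le K$.

For a free index $i$, set
$$h^j_i(x)=\inf\big\{y_i+\Lambda_i(\Gamma):\ y\in U_j,\ \Gamma\text{ a polygonal path in $U_j$ from $y$ to $x$}\big\}.$$
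The constant path gives $h_i^j(x)\le x_i$, and (3) gives $h_i^j(x)\ge x_i-1$. This proves part 2.

Now suppose $[x,x+\delta]\subseteq U_j$. Appending this segment to a path, in either direction, shows that $|h^j_i(x+\delta)-h^j_i(x)|\le\Lambda_i(\delta)$ for free $i$. The anchor coordinates do not change.

The vector $u=(u_l(\delta))_{l\le d}$ has norm at most $\sqrt{m+1}\,\|\delta\|$. For free $i$ we have $\Lambda_i(\delta)\le4\sum_{q\ge1}G^{-q}u_{i-q}$, where $u_l=0$ for $l\le0$. The triangle inequality then gives
$$\|h^j(x+\delta)-h^j(x)\|\le4\sum_{q\ge1}G^{-q}\|u\|\le\frac{8\sqrt{m+1}}{G}\,\|\delta\| .$$
This is part 3. ∎

### A.4 Theorem 3 (Matching VAE)

Set $G=10^{-5m}(\gamma D/r)^{m/d}$. It suffices to obtain margin $rG/(16\sqrt{m+1})$, since this is at least $\gamma10^{-6k}r(D/r)^{m/d}$.

If $G<2$, which includes the case $m=0$, take the VAE of Appendix A.1 with $a=1$ and small noise. It is $D$-accurate everywhere and has margin $r/2$, which is enough.

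If $G\ge2$, apply Lemma 6 and use Algorithm 1. Put
$$\rho=\frac{\gamma}{18KL\sqrt d},\qquad r_0=\frac{8\sqrt{m+1}\,\rho}{G},\qquad D_0=2K\sqrt d .$$
Choose $\sigma>0$ so small that $\mathbb P[\|v-x\|>\rho/4]\le\min\{\gamma/16,\epsilon/8\}$.

By part 1 of the lemma, moving a distance at most $\rho$ changes $\pi$ by at most $\gamma/2$ in $\ell_1$. Since $\|\pi(v)-J\|_\infty\le1$, it follows that
$$B(v,\rho)\subseteq U_J.\tag{4}$$

**The decoder is Lipschitz.** The cutoff $\chi$ is a Lipschitz function of $(v,z_0)$. On the open set $\{\chi>0\}$, the index $J$ is locally constant. By (4) and parts 2 and 3 of the lemma, $\chi\cdot(h^J(v)-v)$ is locally Lipschitz there with a uniform constant. Its norm is at most $K\sqrt d\,\chi$, so it is continuous everywhere and vanishes off that set. Hence it is globally Lipschitz.

**Accuracy.** The output is always within $K\sqrt d$ of $v$. So the VAE is $D_0$-accurate on $\mathbb R^d$.

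**Robustness.** Let $\|x-x'\|<\rho/2$, and mark the run on $x'$ with primes. Except with probability $\gamma/8$, we have $\|v-v'\|\le\rho$. Condition on such $v$ and $v'$. The shifts $t$ and $t'$ remain independent and uniform on $(0,1)$.

Each coordinate of $J$ changes at most once as $t$ increases, so $J$ takes at most $m+1\le k$ values. The variable $J''=\lfloor\pi(v)+t'\mathbf 1\rfloor$ is an independent copy of $J$. By Cauchy–Schwarz, $\mathbb P[J=J'']\ge1/k$. Union bounds over the coordinates give
$$\mathbb P[J'\ne J'']\le\|\pi(v)-\pi(v')\|_1\le\gamma/2,\qquad \mathbb P[\chi<1]+\mathbb P[\chi'<1]\le\gamma/8 .$$

When $J=J'$ and $\chi=\chi'=1$, the outputs are $h^J(v)$ and $h^J(v')$. By (4) and part 3, they are within $r_0$. Unconditionally, this happens with probability at least
$$1/k-\gamma/2-\gamma/8-\gamma/8>\epsilon .$$
So the VAE has global $(r_0,\epsilon)$-margin $\rho/2=r_0G/(16\sqrt{m+1})$.

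**Rescaling.** Since $LG=G^{d/m}$,
$$\frac{D_0}{r_0}\le\frac{4050\,d\,16^d}{\gamma}\,G^{d/m}\le\frac{10^{5d}}{\gamma}\,G^{d/m}=\frac Dr .$$
With $\lambda=r/r_0$, the model $x\mapsto\lambda f(x/\lambda)$ is a $D$-accurate Lipschitz-VAE with the required margin. ∎

### A.5 Theorem 4 (Sharp Ceiling)

We may assume $S>D+4R+2r$, since otherwise the left side is not positive. Then $R\le3D$ by (F1). Throughout, $d$ is sufficiently large in terms of $\epsilon$, and $C$ denotes constants depending only on $\epsilon$. We write $\|\cdot\|_*$ and $\|\cdot\|_F$ for the nuclear and Frobenius norms.

**Obtaining a differentiable map.** Let $\epsilon_0=1/(m'+2)$, so that $\epsilon/2<\epsilon_0<\epsilon$. Put
$$\theta=d^{-1/6}\le\tfrac12,\qquad \alpha=\frac{(1-2\theta^2)R}{\sqrt d},\qquad \beta=\frac{\theta R}{\sqrt d}\le\alpha .$$
For independent standard Gaussian vectors $\xi$ and $\xi'$, let $Z=f(x+\alpha\xi)$ and $Y=f(x+\beta\xi')$. Define
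$$E_y=\{\|Z-y\|\le r\},\qquad p_x(y)=\mathbb P[E_y],\qquad M_x(y)=\mathbb E[Z\mid E_y].$$
Let $H(x)=\{y:p_x(y)>\epsilon_0\}$ and $w(p)=(p-\epsilon_0)_+^2$.

Since $\alpha^2+\beta^2\le(1-2\theta^2)R^2/d$, Chebyshev's inequality gives
$$\mathbb P[\|\alpha\xi-\beta\xi'\|\ge R]\le\mathbb P[\|\xi\|^2\ge d(1+2\theta^2)]\le\tfrac12d^{-1/3}.$$
Robustness therefore gives $\mathbb E\,p_x(Y)\ge(\epsilon+\epsilon_0)/2$. By Jensen's inequality,
$$N(x):=\mathbb E\,w(p_x(Y))\ge(\epsilon-\epsilon_0)^2/4 .$$
We may thus define
$$F(x)=\frac{\mathbb E\big[w(p_x(Y))\,M_x(Y)\big]}{N(x)},$$
where the integrand is zero when $Y\notin H(x)$.

For $x\in B_{S-2R}$, accuracy gives
$$\mathbb P[\|Z-x\|>D+2R]\le\epsilon/8+\mathbb P[\|\xi\|^2>4d]<\epsilon_0 .$$
So $H(x)\subseteq B(x,D+2R+r)$. Since $M_x(y)\in B(y,r)$,
$$\|F(x)-x\|\le D+2R+2r\quad\text{on }B_{S-2R}.\tag{5}$$

**Differentiating.** For bounded measurable $\varphi$, differentiating the Gaussian density gives $\nabla_x\mathbb E\varphi(Z)=\alpha^{-1}\mathbb E[\varphi(Z)\xi]$. The same holds for $Y$, with $\beta$ and $\xi'$. In particular, with all derivatives taken in $x$,
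$$\|\nabla p_x(y)\|\le1/\alpha,\qquad \nabla M_x(y)=\alpha^{-1}\,\mathbb E\big[(Z-M_x(y))\,\xi^\top\mid E_y\big].\tag{6}$$

The functions $w(p_x(y))$ and $w(p_x(y))M_x(y)$ are $C^1$ in $x$. They and their derivatives are bounded uniformly over $y$ and $x\in B_{S-2R}$. By dominated convergence, $F$ is Lipschitz on this ball and differentiable inside it. Its Jacobian is $\nabla F=(T_1+T_2+T_3)/N$, where
$$T_1=\mathbb E[w\,\nabla M],\qquad T_2=\mathbb E[w'\,(M-F)\,\nabla p^\top],\qquad T_3=\beta^{-1}\mathbb E[w\,(M-F)\,\xi'^\top].$$
Here $p=p_x(Y)$ and $M=M_x(Y)$, and $w$ and $w'$ are evaluated at $p$.

**Rescaling the exceptional directions.** Fix an interior point $x$. A maximal $2r$-separated subset $\{y_0,\dots,y_l\}$ of $H(x)$ has $l\le m'$, because the events $E_{y_i}$ are disjoint and each has probability greater than $\epsilon_0$. The set $\Omega=\bigcup_iB(y_i,3r)$ contains $B(y,r)$ for every $y\in H(x)$.

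Let $A$ act as multiplication by $r/D$ on $\operatorname{span}\{y_i-y_0\}$, and as the identity on the orthogonal complement. Then $A$ has operator norm at most $1$, and $\det A\ge(r/D)^{m'}$.

We have $\|y_i-y_0\|\le2(D+2R+r)\le16D$. Hence $\|A(z-y_0)\|\le19r$ on the convex hull of $\Omega$, which contains $F(x)$. It follows that
$$\|A(z-F(x))\|\le38r\qquad(z\in\Omega).\tag{7}$$

**Bounding $T_1$.** Let $y\in H(x)$, and write $Z-M_x(y)=(Z-y)-(M_x(y)-y)$ in (6). On $E_y$, both vectors have norm at most $r$. Therefore
$$\|\nabla M_x(y)\|_*\le\frac r\alpha\Big(\mathbb E\big[\|\xi\|\mid E_y\big]+\big\|\mathbb E[\xi\mid E_y]\big\|\Big)\le\frac r\alpha\Big(\sqrt d+\frac3{\epsilon_0}\Big).$$
The second step uses $\mathbb E\big|\|\xi\|-\sqrt d\big|\le\sqrt2$ and $\|\mathbb E[\xi\mathbf 1_{E_y}]\|\le1$. Averaging shows that $\|AT_1\|_*/N$ obeys the same bound.

**Bounding $T_2$.** By (6), (7) and $0\le w'\le2$, we have $\|AT_2\|_*\le76r/\alpha$.

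**Bounding $T_3$.** Let $\tilde Z=A(Z-F(x))\mathbf 1_{\{Z\in\Omega\}}$ and $\Sigma=\mathbb E[\tilde Z\tilde Z^\top]$. By (7), $\|\Sigma^{1/2}\|_F\le38r$. Using the pseudoinverse, write $\tilde Z=\Sigma^{1/2}\zeta$ almost surely, with $\mathbb E[\zeta\zeta^\top]\preceq I$. For $y\in H(x)$,
$$w(p_x(y))\,A\big(M_x(y)-F(x)\big)=\Sigma^{1/2}\psi(y),\qquad \psi(y):=\frac{w(p_x(y))}{p_x(y)}\,\mathbb E[\zeta\mathbf 1_{E_y}].$$
Set $\psi=0$ off $H(x)$. Since $w(p)\le p$, Cauchy–Schwarz gives $\|\psi(y)\|\le1$.

The coordinates of $\xi'$ are orthonormal in $L^2$, so Bessel's inequality gives $\|\mathbb E[\psi(Y)\xi'^\top]\|_F\le1$. Using $\|PQ\|_*\le\|P\|_F\|Q\|_F$, we conclude that $\|AT_3\|_*\le38r/\beta$.

**Comparing volumes.** Adding the three estimates gives
$$\|A\nabla F\|_*\le\frac{r\sqrt d}{\alpha}+\frac{Cr}{\beta}=\frac{dr}{R}\Big(\frac1{1-2\theta^2}+\frac{C}{\theta\sqrt d}\Big)\le\frac{dr}{R}\big(1+Cd^{-1/3}\big).$$
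The AM–GM inequality for the singular values of $A\nabla F$ yields, at every interior point,
$$|\det\nabla F|\le(D/r)^{m'}\Big(\frac rR\big(1+Cd^{-1/3}\big)\Big)^d .$$

By (5) and (F2), $F(B_{S-2R})$ contains $B_{S-D-4R-2r}$. By the area formula, the volume of this image is at most $\int_{B_{S-2R}}|\det\nabla F|$. Hence
$$(S-D-4R-2r)^d\le S^d\,(D/r)^{m'}\Big(\frac rR\big(1+Cd^{-1/3}\big)\Big)^d .$$
Taking $d$th roots completes the proof. ∎

### A.6 Corollary 5 (Optimality Of The Certificate)

Proposition 1 gives $R^*\ge R_{\rm Lip}$. Suppose that, for some $\eta>0$, we have $R^*>(1+\eta)R_{\rm Lip}$ along a subsequence. Then some $D$-accurate model has margin $R=(1+\eta)R_{\rm Lip}$, and this is $O(r)=o(S)$. The left side of Theorem 4 is $(1+\eta-o(1))\,r$, while the right side is $(1+o(1))\,r$. This is a contradiction.

For the converse, $\epsilon<1/2$ gives $m\ge1$, and $S\ge2D$ gives $R_{\rm Lip}\le2r$. By Theorem 3, $R^*\ge4r$ as soon as $\log(D/r)\ge d\log(4\cdot10^{6k}/\gamma)$. ∎
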